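# Convergence of Invariant Graph Networks on Sparse Graphs: A Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On dense graphs, the limits of Invariant Graph Networks (IGNs) form an infinite hierarchy indexed by the tensor order. In this paper, we study graphs sampled from an arbitrary graphon at degree scale $d$, where $d\to\infty$ and $d=n^{o(1)}$. We show that the hierarchy is replaced by a single transition, which for IGNs of order $k\ge3$ occurs at depth
$$L^*=\log_{k-1}\frac{\log n}{\log d}.$$

We first prove a negative result. If $k$-IGNs of depth at most $L^*-4$ converge, and the convergence survives small perturbations of the graph, then their limit separates no more graphons than message passing. Weights, widths and activations are unrestricted and may depend on $n$.

We then show that $k$-IGNs of depth $L^*+\omega(1)$ can converge, with the same robustness and no preprocessing, to every graphon function that is continuous in the cut distance. In particular, order three is necessary and sufficient for universality on sparse graphs, although no fixed order suffices on dense graphs.

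## 1 Introduction

A graph neural network is useful across graph sizes only if its outputs settle down as the graphs grow. The standard way to study this is to sample graphs from a graphon and ask for a limit. Spectral networks have such limits even at logarithmic degree (Keriven et al., 2020), but their expressive power is low.

Cai & Wang (2022) began the corresponding study for the much stronger IGNs of Maron et al. (2019a). They proved convergence on weighted samples, found that an IGN can miss its graphon counterpart on 0-1 samples, and recovered convergence for a subclass after a separate smoothing step. They asked for convergent models that give up no power. Their analysis fixes the sparsity factor at one, so that a typical node has order $n$ neighbors.

Large graphs are seldom this dense. We therefore ask: *on sparse samples, which graphon functions are limits of IGNs, and what order and depth do they require?* We let the weights depend on the graph size, so the answer does not depend on a choice of normalization. We require the limit to be unaffected by dropping a small fraction of the nodes and changing a small fraction of the edges at each node. We call this *stable convergence*.

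**Contributions.** We determine the cut-continuous stable limits of $k$-IGNs on both sides of the depth $L^*$ (Theorem 2).

- Below $L^*$, they are exactly the functions determined by tree densities, which message passing already reaches. Thus no stably convergent IGN of fixed order and depth can tell two equal communities from an Erdős–Rényi graph of the same density.
- Above $L^*$, they are all cut-continuous functions. Raising the order beyond three only changes the base of the logarithm.
- For any fixed accuracy, a 3-IGN of bounded width suffices. It repeats one two-layer block $O(\log\log n)$ times (Theorem 3).

Universality at order three comes from sparsity itself. A short path in a sparse graph is usually the only one between its endpoints. A *pair* of nodes therefore names a long *tuple* of nodes, and matrix operations can do the work of high-order tensors.

## 2 Related Work

One line of work treats higher-order networks on dense graphs. After Cai & Wang (2022), Herbst & Jegelka (2025) related graphon networks of order $k$ to the graphon $k$-WL test of Böker (2023) and established universality and transferability results. Maehara & NT (2019) and Yao et al. (2026) give universal models for the cut distance. In that setting the order of an IGN cannot stay bounded (Remark 3).

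A second line treats sparse graphs. Keriven et al. (2020) and Amran et al. (2026) study spectral and message passing networks. Adam-Day et al. (2024) prove convergence of a broad language of fixed networks on Erdős–Rényi and block models. The separating power of message passing on graphons is that of tree densities (Grebík & Rocha, 2022; Böker et al., 2023). To our knowledge, neither the depth threshold nor stable universality at a fixed order has appeared before.

Lastly, several of our tools have precedents. Walks of length about $\log n/\log d$ are used for sparse graphon estimation by Borgs et al. (2017) and Abbe et al. (2023). The fragility of short cycle counts motivates work on robust community detection (Banks et al., 2021). Our locality theorem is a quantitative form of the locality of counting logics (Libkin, 2004). Our regularization uses the switching argument of Erdős & Sachs (1963), and Hladký & Hng (2023) prove a dense relative of it. We also use the polynomial iteration of McWeeny (1960), the selection rule of Lepski (1990), and matrix multiplication layers as in Maron et al. (2019b).

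## 3 Preliminaries

### 3.1 Notations

**Graphons.** A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. The density of a simple graph $P$ is
$$t(P,W)=\int\prod_{ij\in E(P)}W(u_i,u_j)\,du.$$
We write $W^{\circ r}$ for the kernel of the $r$-th power of the integral operator of $W$. It is again a graphon.

Let $\mathcal C$ be the set of real functions of graphons that are continuous in the cut distance. Two graphons are *tree-equivalent* if they give every tree the same density. Let $\mathcal C_{\rm tree}\subset\mathcal C$ consist of the functions that agree on tree-equivalent graphons.

**Other conventions.** For an $n\times n$ matrix, $\|X\|$ is the spectral norm, $\|X\|_F$ is the Frobenius norm, and $|X|_1=\frac1n\sum_{x,y}|X_{xy}|$. Thus $|X|_1\le\|X\|_F\le\sqrt n\|X\|$. The entrywise product is $\odot$. A path has no repeated nodes. "Whp" means with probability tending to one.

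### 3.2 Invariant Graph Network

**Definition 1.** A *$k$-IGN of depth $L$* is a function of the adjacency matrix of the form
$$\Phi=h\circ\sigma_L\circ\Lambda_L\circ\cdots\circ\sigma_1\circ\Lambda_1 .$$
Each $\Lambda_i$ is an affine permutation equivariant map between multi-channel tensors of order at most $k$. Each $\sigma_i$ applies one arbitrary function to the channel vector of every entry. The readout $h$ is affine and invariant, with values in $\mathbb R$.

Linear equivariant maps are spanned by operators indexed by partitions of the input and output axes (Maron et al., 2019a). Such an operator identifies some input indices, sums over some of the resulting indices, and copies the result onto a slice of the output (Cai & Wang, 2022).

**Remark 1.** For fixed $n$ and 0-1 inputs, only finitely many channel vectors occur. Each $\sigma_i$ can therefore be replaced exactly by a ReLU network with one hidden layer, whose affine maps merge into the neighboring layers. All statements below about order and depth thus hold for ordinary ReLU IGNs. Statements about width refer to Definition 1.

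## 4 Locality of Linear Layers in IGN

We first determine how far a $k$-IGN can see. One layer can multiply its range by $k-1$.

**Lemma 1.** One layer of a $k$-IGN can compute any number of products of at most $k-1$ matrices, in the sense that these products are linear equivariant functions of its output.

*Proof.* Copy the $i$-th factor onto axes $i,i+1$ of a $k$-tensor, padding with identity matrices if needed. Multiply the channels entrywise. The sum over the inner axes is linear and equivariant, so it merges into the next layer. ∎

On graphs of large girth, no layer does better.

**Definition 2 (Profile).** Two graphs have *the same profile* if the nodes of each split into classes $V_a$ so that every node of $V_a$ has exactly $D_{ab}$ neighbors in $V_b$, with the same numbers $|V_a|$ and $D_{ab}$ in both graphs.

**Theorem 1 (Locality).** Let $k\ge2$. If $G$ and $H$ have the same profile and both have girth greater than $3k(k-1)^L$, then $\Phi(G)=\Phi(H)$ for every $k$-IGN of depth $L$.

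The reason is that a layer which keeps two indices fixed can sum over at most $k-2$ others. It can therefore chain at most $k-1$ previously known paths. See Appendix A for the proof.

## 5 Convergence of IGN in the Sparse Edge Probability Model

### 5.1 Setup and Main Theorem

Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Given these, join each pair $x\ne y$ independently with probability $\frac dnW(u_x,u_y)$. We write $G\sim\mathbb G(n,d,W)$. This is the model of Keriven et al. (2020) with sparsity factor $d/n$. The sequence $d=d_n$ is known to the network, and we assume throughout:

**AS1.** $d\to\infty$ and $\ell:=\log n/\log d\to\infty$.

We make no assumption on $W$.

**Definition 3 (Stable convergence).** An *$\varepsilon$-perturbation* of $G$ is obtained by isolating at most $\varepsilon n$ nodes and then adding or deleting edges, at most $\varepsilon d$ at each node.

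Networks $\Phi_n$ *converge stably* to a graphon function $F$ if, for every $W$ and $\eta>0$, there is $\varepsilon>0$ such that whp
$$|\Phi_n(G')-F(W)|\le\eta\quad\text{for all $\varepsilon$-perturbations $G'$ of }G\sim\mathbb G(n,d,W).\tag{1}$$

**Remark 2.** Whp every $\varepsilon$-perturbation changes $O(\varepsilon nd)$ edges. Stable convergence therefore follows from convergence in probability together with a uniform Lipschitz bound in the edit distance normalized by $nd$. Without some stability, a network can use sampling noise as node identifiers. For example, boundedly many rounds of color refinement identify all nodes of an Erdős–Rényi graph of large enough polylogarithmic degree (Czajka & Pandurangan, 2008).

**Theorem 2 (Depth threshold).** Let $k\ge3$ and $L^*_n=\log_{k-1}\ell$. Consider sequences of $k$-IGNs of depth at most $L_n$.

**(a)** Suppose $L_n\le L_n^*-4$ for all large $n$. Then every stable limit, continuous or not, agrees on tree-equivalent graphons. The same holds for 2-IGNs of any depth. Conversely, if $L_n\to\infty$, every $F\in\mathcal C_{\rm tree}$ is a stable limit.

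**(b)** If $L_n-L_n^*\to\infty$, every $F\in\mathcal C$ is a stable limit.

### 5.2 Negative Result

A small perturbation can erase everything in a sample that a shallow network could use beyond tree densities.

**Proposition 1.** Let $U,W$ be tree-equivalent and $\varepsilon>0$. Whp, independent samples $G\sim\mathbb G(n,d,U)$ and $H\sim\mathbb G(n,d,W)$ have $\varepsilon$-perturbations with the same profile and girth greater than $2\ell/3$.

Together with Theorem 1, this gives the negative part of Theorem 2. See Appendix B.

For example, let $U\equiv\frac12$, and let $W$ equal one within each half of $[0,1]$ and zero between the halves. These graphons are tree-equivalent. Samples from $W$ have no edges between the two communities, yet below the threshold every stable limit takes the same value on $U$ and $W$.

### 5.3 Convergence and Universality of 3-IGN

Theorem 2(b) follows from a statement at fixed accuracy.

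**Theorem 3.** Let $F\in\mathcal C$ and $\eta>0$. There are $\varepsilon>0$ and $c$ such that, for every graphon $W$, (1) holds whp for each of the following sequences of networks, which do not depend on $W$.

1. For each $k\ge3$, a sequence of $k$-IGNs of depth at most $L^*_n+c$.
2. A sequence of 3-IGNs consisting of a fixed initial part, one two-layer block repeated any number $j_n\ge\log_2(2\ell)$ of times, and a fixed final part. The widths and pointwise maps are independent of $n$. The weights depend on $n$ and $d$ only through normalizing factors $n^ad^b$.

The construction has two stages.

**Estimating a kernel.** The network first isolates all nodes of $G'$ of degree greater than $3d$. Call the result $\bar G$, with adjacency matrix $\bar A$. It then applies a polynomial filter.

For a polynomial $f$, let $f^+$ be obtained by replacing each coefficient by its absolute value. Call $f$ a *purifier of order $t\ge1$* if
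$$f([0,1])\subset[0,1],\qquad f(1-x)=1-f(x),\qquad f^+(x)\le(8x)^t\ \text{ for }0\le x\le\tfrac18 .$$
Given an integer $s\ge1$, put
$$p(\lambda)=\lambda^3f\big(1-(1-\lambda^2/9)^s\big).\tag{2}$$
Let $\hat Y$ be the matrix $n\,p(\bar A/d)$ with its entries clipped to $[0,1]$. It estimates $Y:=W^{\circ3}$.

**Proposition 2.** For every $\delta>0$ there are $s$ and $\varepsilon>0$ with the following property. For every $W$ and every sequence of purifiers of order $t\ge2\ell$, whp all $\varepsilon$-perturbations satisfy
$$\frac1{n^2}\sum_{x,y}|\hat Y_{xy}-Y(u_x,u_y)|\le\delta.\tag{3}$$

**Storing tuples in paths.** Computing the density of a large pattern directly from $\hat Y$ would need high order. We use the sparse graph instead. For any matrix $R$ and $0\le a<b\le m$,
$$\big[\bar A^{a}(\bar A^{b-a}\odot R)\bar A^{m-b}\big]_{xy}=\sum_{\text{walks }x=v_0,\dots,v_m=y}R_{v_av_b}.\tag{4}$$
If there is exactly one such walk, the entry is $R_{v_av_b}$. Different choices of $(a,b)$ then refer to the same walk, so their values can be multiplied entrywise.

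**Proposition 3.** Let $P$ be a connected simple graph and $\eta>0$. There are $\delta,\varepsilon>0$ and a 3-IGN on inputs $(\bar A,\hat Y)$, fixed up to normalizing factors, with the following property. For every $W$, whp its output is within $\eta$ of $t(P,W^{\circ9})$, for all $\varepsilon$-perturbations and all symmetric $\hat Y\in[0,1]^{n\times n}$ satisfying (3).

Since nine is odd, $W^{\circ9}$ determines $W$. The Stone–Weierstrass theorem then gives Theorem 3. See Appendix C for all proofs.

**Remark 3 (The two ends of the density range).** For constant $d$ no method is universal, because distinct block models can be contiguous (Mossel et al., 2015).

For $d=n$ no fixed order is universal, at any depth. Take non-isomorphic graphs that $k$-WL cannot distinguish (Cai et al., 1992), and view them as 0-1 step graphons. After isolating $o(n)$ nodes, their samples are blow-ups by the same factor. No $k$-IGN separates these (Geerts & Reutter, 2022).

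## 6 Conclusion

On sparse samples, the stable limits of IGNs of order at least three are governed by depth. They pass from message passing to universality at depth $\log_{k-1}(\log n/\log d)$. Above it, a 3-IGN converges on raw 0-1 inputs and can separate any two graphons at positive cut distance.

Our results concern graph-level outputs without node features. Three questions remain open:

1. What are the limits when $L_n-L_n^*$ stays bounded and exceeds $-4$?
2. Is some fixed order universal at a fixed polynomial degree $n^\gamma$, with $\gamma<1$?
3. Does the same depth suffice if $o(n)$ nodes may be rewired arbitrarily? The negative result covers this case, but our construction does not.

## A Missing Proof from Section 4

*Proof of Theorem 1.* A *word of length $j$* is a sequence $w=(a_0,\dots,a_j)$ of classes. Put $I_w(x,y)=1$ if some path $x=v_0,\dots,v_j=y$ has $v_i\in V_{a_i}$ for all $i$, and $I_w(x,y)=0$ otherwise. The *$r$-type* of a tuple $(x_1,\dots,x_q)$ lists $I_w(x_i,x_{i'})$ for all $i,i'$ and all words of length at most $r$. Words of length zero record classes and equalities.

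Call a feature *$r$-local* if its entries on $G$ and on $H$ are given by one common function of the $r$-type. The input and the biases are 1-local, and pointwise maps preserve locality. A local feature of order zero has the same value on both graphs. It therefore suffices to apply the following claim to each layer and to the readout.

*Claim.* If both girths exceed $3kr$, a linear equivariant map sends $r$-local features of order at most $k$ to $(k-1)r$-local features.

Up to a constant and an indicator of equalities among output indices, an entry produced by a partition operator is
$$\sum_{z_1,\dots,z_p}\phi(x_1,\dots,x_q,z_1,\dots,z_p),\qquad p+q\le k,$$
where $\phi$ is $r$-local and the $x_i$ are output indices. Since $\phi$ is a polynomial in the indicators $I_w$, we may assume that it is a monomial. Factors involving only the $x_i$ are already local.

Join two variables if a factor involves both. The sum factorizes over the connected components of the graph induced on the $z$-variables. Fix a component $C$, and let $B$ be the set of $x$-variables adjacent to it. Its factor counts the assignments of $C$ that satisfy all indicators involving $C$.

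Suppose first that $B$ contains a variable $x$. The set $B\cup C$ is connected and has at most $k$ variables. In any counted assignment, its nodes are thus pairwise within distance $(k-1)r$, and all witnessing paths lie in the ball of radius $kr$ around $x$. This ball induces a tree.

The count is therefore zero unless the nodes of $B$ are pairwise within distance $(k-1)r$, a condition visible in the $(k-1)r$-type. If it holds, the short paths between them are the paths in that tree, since otherwise there would be a cycle of length at most $3(k-1)r$. The type records the words of these paths. It hence determines the subtree spanned by $B$, with its classes and marked nodes.

An isomorphism between two such subtrees, in either graph, extends outward to a class-preserving isomorphism of the balls. Indeed, at two matched nodes of class $a$ and depth less than $kr$, the numbers of unmatched neighbors in each class agree. So the count is a function of the type.

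If $B$ is empty, fix the value of one variable in $C$. By the same argument, the number of completions depends only on its class. The class sizes agree, so the total is the same in both graphs. ∎

## B Missing Proofs from Section 5.2

*Proof of Proposition 1.* Let $\varepsilon<1/4$ and $g=\lceil2\ell/3\rceil$. We construct $14\varepsilon$-perturbations of girth greater than $g$, which suffices. By AS1,
$$(3d)^{g+2}=n^{2/3+o(1)}.\tag{5}$$

**First step: common classes.** Take $\Omega$, $Q$ and the maps of Fact 1. Replace $\Omega$ by the atomless space $\Omega\times[0,1]$, with $Q$ ignoring the new coordinate. Give node $x$ of $G$ the label $\omega_x=(\varphi_U(u_x),\xi_x)$, where the $\xi_x$ are independent and uniform. Label $H$ likewise using $\varphi_W$. In either graph, for a fixed measurable set $C$ and given $(u_x,\xi_x)$, the number of neighbors of $x$ with label in $C$ has law
$$\mathrm{Bin}\Big(n-1,\ \tfrac dn\textstyle\int_CQ(\omega_x,\cdot)\Big).\tag{6}$$

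Since $L^1(\Omega)$ is separable, all but measure $\varepsilon/2$ of $\Omega$ splits into finitely many sets on each of which the rows $Q(\omega,\cdot)$ are pairwise within $\varepsilon^3$ in $L^1$. Cut these into classes $C_a$ of one small measure $\beta\le\varepsilon$, discarding at most another $\varepsilon/2$. Let $q_{ab}=q_{ba}$ be the mean of $Q$ on $C_a\times C_b$. For $\omega\in C_a$,
$$\sum_b\Big|\int_{C_b}Q(\omega,\cdot)-\beta q_{ab}\Big|\le\varepsilon^3.\tag{7}$$

Call $b$ *bad for $\omega$* if its term in (7) exceeds $\varepsilon\beta$. The classes bad for a given $\omega$ have total measure at most $\varepsilon^2$. Discard each class that is bad for a set of labels of measure greater than $\varepsilon$. By Markov's inequality this discards measure at most $\varepsilon$. Call the remaining classes $C_1,\dots,C_m$, so that $1-2\varepsilon\le m\beta\le1$.

A pair $(\omega,\omega')\in C_a\times C_b$ is *bad* if $a=b$, if $b$ is bad for $\omega$, or if $a$ is bad for $\omega'$. Each label in a remaining class forms bad pairs with a set of measure at most $3\varepsilon$.

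**Second step: isolating nodes.** Call a node $x$ with label in $\bigcup_aC_a$ *typical* if all of the following hold.

- For each $b$, its number of neighbors with label in $C_b$ is within $\varepsilon\beta d$ of $d\int_{C_b}Q(\omega_x,\cdot)$.
- At most $4\varepsilon d$ of its edges have a bad pair of labels.
- It lies on no cycle of length at most $g$.

By (6), Chebyshev's inequality and the bound $d/n$ on edge probabilities, the first two conditions fail with probability $O(1/d)$. The expected number of nodes failing the third is at most $\sum_{j\le g}d^j=o(n)$.

Whp we can thus select the same number $(\beta-o(1))n$ of typical nodes from each class of each graph. Arrange them in *groups*, each containing one node from every class of $G$ and one from every class of $H$. Let $Z$ consist of the $o(n)$ unselected nodes with labels in $\bigcup_aC_a$. While a node in a remaining group has more than $\varepsilon d$ neighbors in $Z$, move its whole group into $Z$.

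Whp this stops before $r=\lfloor\varepsilon n/(8m^2)\rfloor$ moves. Otherwise one of the two graphs triggers at least half of the first $r$ moves. It then has a set of at most $2mr$ nodes spanning at least $\varepsilon dr/2$ edges. For a fixed set of this size, the number of edges is dominated by a binomial variable of mean at most $2m^2r^2d/n\le\varepsilon dr/4$. The Chernoff bound gives probability at most $e^{-\varepsilon dr/12}=o(2^{-n})$, and a union bound proves the assertion.

Isolate all nodes outside the remaining groups. There are at most $3\varepsilon n$ of them in each graph. The remaining classes $V_1,\dots,V_m$ have one common size, of order $n$, in both graphs.

**Third step: deleting edges.** We now treat each graph separately. Delete all edges with a bad pair of labels, at most $4\varepsilon d$ per node, and call the result $G_0$. It has girth greater than $g$ and no edges inside a class. Put
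$$D_{aa}=0,\qquad D_{ab}=\lfloor d\beta(q_{ab}+2\varepsilon)\rfloor+1\quad(a\ne b).$$

For $b\ne a$, a node $x\in V_a$ has at most $D_{ab}-1$ neighbors in $V_b$. Indeed, it has none if $b$ is bad for $\omega_x$, and otherwise typicality gives the bound. By (7), typicality and the stopping rule, its degree is at least $d\beta\sum_bq_{ab}-7\varepsilon d$. Raising its degrees to the numbers $D_{ab}$ therefore adds at most $9\varepsilon d+m$ edges at $x$.

**Fourth step: adding edges.** Among supergraphs of $G_0$ on $\bigcup_aV_a$ that have girth greater than $g$ and respect the upper bounds $D_{ab}$, choose one with the most edges. Its degrees are at most $3d$.

Suppose some $x\in V_a$ has fewer than $D_{ab}$ neighbors in $V_b$. Since $|V_a|=|V_b|$ and $D_{ab}=D_{ba}$, some $y\in V_b$ has fewer than $D_{ba}$ neighbors in $V_a$. By (5), there is $x'\in V_a$ at distance greater than $g+1$ from both $x$ and $y$. It has $D_{ab}$ neighbors in $V_b$, since otherwise we could add $x'y$. Hence it has an edge $x'y'$ into $V_b$ that is not in $G_0$.

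Replace $x'y'$ by $xy'$ and $x'y$. A cycle using exactly one new edge is longer than $g$, by the choice of $x'$. A cycle using both contains a path of old edges from $x'$ to $x$ or to $y'$ that avoids $x'y'$. Either path has length at least $g$. So the girth still exceeds $g$, contradicting maximality.

All bounds $D_{ab}$ are therefore attained. With the isolated nodes as one more class, the two graphs have the same profile. After the isolation, at most $13\varepsilon d+m\le14\varepsilon d$ edges were changed at each node. ∎

*Proof of Theorem 2(a), negative part.* For $k\ge3$ and $L_n\le L_n^*-4$,
$$3k(k-1)^{L_n}\le\frac{3k}{(k-1)^4}\,\ell\le\frac9{16}\,\ell<\frac23\,\ell .$$
For $k=2$ the left side is $6$, which is also eventually below $2\ell/3$.

Let $U,W$ be tree-equivalent and $\eta>0$. Choose $\varepsilon$ so that (1) holds whp for both. By Proposition 1 and Theorem 1, whp their samples have $\varepsilon$-perturbations on which $\Phi_n$ agrees. Hence $|F(U)-F(W)|\le2\eta$. ∎

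## C Missing Proofs from Section 5.3

Throughout, $\varepsilon\le1$ is fixed before $n\to\infty$. Call a node *heavy* if its degree in $G$ exceeds $2d$. This has probability at most $e^{-d/3}$, so whp there are at most $n/d$ heavy nodes. Only heavy nodes are isolated in passing from $G'$ to $\bar G$.

We also use the following consequence of McDiarmid's inequality. For a fixed graphon $J$ and $r\ge2$,
$$\max_{x\ne y}\Big|n^{1-r}\!\!\sum_{z_1,\dots,z_{r-1}}\!\!J(u_x,u_{z_1})\cdots J(u_{z_{r-1}},u_y)-J^{\circ r}(u_x,u_y)\Big|\to0\tag{8}$$
in probability. Indeed, terms with a repeated index contribute $O(1/n)$. Given $u_x,u_y$, each other latent variable affects the average by $O(1/n)$, so a union bound over pairs applies.

### C.1 Proof of Proposition 2

**First step: the filter.** A purifier satisfies $f(x)\le8x$ on $[0,1]$. Using its symmetry and $y(1-y)^s\le1/s$ for $y\in[0,1]$, we get
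$$|p(\lambda)|\le|\lambda|^3,\qquad|p(\lambda)-\lambda^3|\le72|\lambda|/s\qquad(|\lambda|\le3).\tag{9}$$
Since $(1+\frac1{9s})^s-1\le e^{1/9}-1<\frac18$, we have $p^+(s^{-1/2})\le1$. Also, $f$ vanishes to order at least $t\ge2\ell$ at zero. The coefficients of $p$ therefore satisfy
$$|p_j|\le s^{j/2},\qquad p_j=0\ \text{ for }j<4\ell+3.\tag{10}$$

**Second step: decomposing the input.** Let $A$ be the adjacency matrix of $G$. Put $K_{xy}=W(u_x,u_y)/n$ for $x\ne y$ and $K_{xx}=0$, so that $\|K\|_F\le1$. Let $S$ be the set of nodes isolated neither by the perturbation nor by the network. A subscript $S$ sets all other rows and columns to zero. Then
$$X:=\bar A/d=K_S+N+E,\qquad N=A_S/d-K_S,$$
where $E$ is symmetric with absolute row sums at most $\varepsilon$. We have $\|X\|\le3$. The degrees in $A_S$ are at most $4d$, so $N$ has absolute row sums at most $5$.

Delete from $G$ every edge that meets a heavy node and is not contained in $S$. The resulting graph has degrees at most $4d$ and agrees with $G$ on $S$. Apply Fact 2 conditionally on the latent variables and pass to a principal submatrix. Whp, for all perturbations at once, $\|N\|\le Cd^{-1/2}$. For large $n$, the matrix $Z=N+E$ thus has $\|Z\|\le\zeta:=2\varepsilon$.

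**Third step: the noise.** Let $j\ge4\ell$ and expand $Z^j$ into $2^j$ products. If a product has at least $j/2$ factors $N$, its $|\cdot|_1$-norm is at most
$$\sqrt n\,(Cd^{-1/2})^{j/2}\le(\sqrt C\,d^{-1/8})^j,$$
because $\sqrt n=d^{\ell/2}\le d^{j/8}$. Otherwise its absolute row sums, and hence its $|\cdot|_1$-norm, are at most $(5\varepsilon)^{j/2}$. So for large $n$ we have $|Z^j|_1\le(20\varepsilon)^{j/2}$ for all such $j$. By (10), for $\varepsilon$ small in terms of $s$,
$$|p(Z)|_1\le\sum_{j\ge1}(20s\varepsilon)^{j/2}=O_s(\sqrt\varepsilon).\tag{11}$$

**Fourth step: the signal.** Let $p[\lambda,\mu]$ be the divided difference of $p$, equal to $p'(\lambda)$ when $\lambda=\mu$. If $Xa=\lambda a$ and $Zb=\mu b$, then $a^TK_Sb=(\lambda-\mu)a^Tb$. Hence
$$a^T\big(p(X)-p(Z)-X^2K_S\big)b=\big(p[\lambda,\mu]-\lambda^2\big)\,a^TK_Sb.\tag{12}$$
If $|\lambda|\ge2\zeta$, then $|\lambda-\mu|\ge|\lambda|/2$, and (9) gives
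$$\big|p[\lambda,\mu]-\lambda^2\big|=\frac{|p(\lambda)-\lambda^3-p(\mu)+\lambda^2\mu|}{|\lambda-\mu|}\le\frac{144}s+\zeta^2+6\zeta .$$
If $|\lambda|<2\zeta$, the mean value theorem and (10) bound the same quantity by
$$4\zeta^2+\sum_{j\ge3}js^{j/2}(2\zeta)^{j-1}=O_s(\zeta^2).$$
Summing the squares of (12) over orthonormal eigenbases of $X$ and $Z$, we obtain
$$\|p(X)-p(Z)-X^2K_S\|_F\le144/s+O_s(\varepsilon).$$
Moreover,
$$\|X^2K_S-K_S^3\|_F\le\|X^2-K_S^2\|\le4\zeta,$$
$$\|K_S^3-K^3\|_F\le3\|K_S-K\|_F\le3\sqrt{2(\varepsilon+1/d)}.$$
With (11), this gives $|p(X)-K^3|_1\le144/s+O_s(\sqrt\varepsilon)$.

By (8), the entries of $nK^3$ differ from $Y(u_x,u_y)$ by $o(1)$ on average. Clipping to $[0,1]$ cannot increase the error. Choosing $s$ large and then $\varepsilon$ small proves (3). ∎

### C.2 Counting Trees after a Perturbation

**Lemma 2.** Fix a tree $T$ with $m\ge1$ edges. Let $\mathcal I$ be the set of injective homomorphisms $T\to G$, and $\mathcal H$ the set of all homomorphisms $T\to\bar G$.

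**(a)** For every bounded measurable $\psi$, in probability,
$$\frac1{nd^m}\sum_{v\in\mathcal I}\psi\big((u_{v_i})_i\big)\to\int\psi(z)\prod_{ij\in E(T)}W(z_i,z_j)\,dz .$$

**(b)** Whp, $|\mathcal I\triangle\mathcal H|=O_m(\varepsilon nd^m)$ for all $\varepsilon$-perturbations.

**(c)** If $T$ is a path, then whp, for all $\varepsilon$-perturbations, only $O_m(\varepsilon nd^m)$ walks in $\mathcal H$ share their ordered pair of endpoints with another walk in $\mathcal H$.

*Proof.* (a) The expectation converges to the integral. Copies on disjoint node sets are independent. If two copies share $a\ge1$ nodes and $b$ edges, then $b\le a-1$, because the shared edges form a forest. Such pairs contribute $O(n^{-a}(d/n)^{-b})=O(1/n)$ to the variance of the normalized sum.

(b) Call $v\in\mathcal H$ *good* if it uses only edges of $G$, is injective on the neighbors of each node of $T$, and avoids all nodes on cycles of $G$ of length at most $2m$. By AS1, whp there are $o(n)$ nodes on such cycles. Since $\bar G$ has degrees at most $3d$, the three conditions fail for at most
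$$m\varepsilon nd(3d)^{m-1},\qquad O_m(nd^{m-1}),\qquad o(n)(3d)^m$$
homomorphisms, respectively. A good homomorphism lies in $\mathcal I$, because a collision would produce a cycle of length at most $m$ in its image.

For the other direction, condition on the presence of a given copy in $G$. The probability that it contains a heavy node is $o(1)$, so whp there are $o(nd^m)$ such copies. Every other copy in $\mathcal I\setminus\mathcal H$ uses an edge between non-heavy nodes that the perturbation deleted. There are at most $5\varepsilon nd$ such oriented edges, and hence at most $5m\varepsilon nd(2d)^{m-1}$ such copies.

(c) Two distinct good walks cannot have the same endpoints, since their union would contain a cycle of length at most $2m$. So the number of walks in question is at most twice the number that are not good. ∎

### C.3 Proof of Proposition 3

Let $P$ have nodes $0,\dots,q$. The case $q=0$ is trivial. Let $r_i$ be the distance from $i-1$ to $i$ in $P$. Put
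$$m_0=0,\qquad m_i=m_{i-1}+9r_i,\qquad m=m_q.$$
We store node $i$ of $P$ at position $m_i$ of a walk of length $m$.

**The limit.** For $\theta\in(0,1)$, define
$$\psi(z_0,\dots,z_q)=\frac{\prod_{ij\in E(P)}Y^{\circ3}(z_i,z_j)}{\prod_{i=1}^q\max\{\theta,\kappa_i\}},\qquad\kappa_i=Y^{\circ3r_i}(z_{i-1},z_i).$$
Apply Lemma 2(a) to the path of length $m$, with $\psi$ evaluated at the stored positions. Integrating out the other positions produces the factors $W^{\circ9r_i}(z_{i-1},z_i)=\kappa_i$. The limit is therefore
$$I_\theta=\int\prod_{ij\in E(P)}W^{\circ9}(z_i,z_j)\prod_{i=1}^q\frac{\kappa_i}{\max\{\theta,\kappa_i\}}\,dz .$$

The second product lies in $[0,1]$ and equals one unless some $\kappa_i<\theta$. To bound the integral of the first product over $\{\kappa_i<\theta\}$, keep only the edges of a shortest path from $i-1$ to $i$ and integrate out its interior. The result is $\int\kappa_i\mathbf 1[\kappa_i<\theta]\le\theta$. Thus, for every $W$,
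$$|I_\theta-t(P,W^{\circ9})|\le q\theta.\tag{13}$$

**The network.** Put $\hat Y^{\circ r}=n^{1-r}\hat Y^r$. Each factor $e$ of $\psi$ involves two nodes $i<j$ of $P$. Let $R_e$ be its empirical version: $\hat Y^{\circ3}$ for a numerator factor, and the entrywise function $1/\max\{\theta,\hat Y^{\circ3r_j}\}$ for a denominator factor. The network computes
$$T_e=\bar A^{m_i}(\bar A^{m_j-m_i}\odot R_e)\bar A^{m-m_j}$$
and outputs
$$\Psi=\frac1{nd^m}\sum_{x,y}\mathbf 1\big[(\bar A^m)_{xy}=1\big]\prod_e(T_e)_{xy}.$$
By Lemma 1 this is a 3-IGN of fixed depth and width.

Let $\hat\psi(v)$ be the product of the $R_e$ evaluated at the stored nodes of a walk $v$. By (4), $\Psi=(nd^m)^{-1}\sum_v\hat\psi(v)$, where $v$ ranges over the walks of length $m$ in $\bar G$ that are determined by their endpoints.

**The error.** Let
$$\Delta(x)=\frac1n\sum_z|\hat Y_{xz}-Y(u_x,u_z)|.$$
By (3), the mean of $\Delta$ is at most $\delta$. For fixed $r\ge2$, replace the factors of $\hat Y^{\circ r}$ one at a time and use (8). Uniformly over $x\ne y$,
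$$|\hat Y^{\circ r}_{xy}-Y^{\circ r}(u_x,u_y)|\le\Delta(x)+\Delta(y)+(r-2)\delta+o(1).\tag{14}$$
This step is needed because pairs on a common short path are rare, so (3) alone says nothing about them.

Both $\psi$ and $\hat\psi$ are bounded by $\theta^{-q}$, and they are the same Lipschitz function of the respective kernel values. For $v\in\mathcal I\cap\mathcal H$, (14) therefore bounds their difference by
$$O_{P,\theta}\Big(\sum_i\Delta(v_{m_i})+\delta+o(1)\Big).$$
At most $(3d)^m$ walks in $\bar G$ visit a given node at a given position. These differences thus sum to $O_{P,\theta}(\delta+o(1))\,nd^m$.

By Lemma 2(b) and (c), the set of walks counted by $\Psi$ differs from $\mathcal I$ in $O_P(\varepsilon nd^m)$ elements. With Lemma 2(a) and (13), we conclude that whp
$$|\Psi-t(P,W^{\circ9})|\le q\theta+O_{P,\theta}(\delta+\varepsilon)+o(1).$$
Choose $\theta$ first, and then $\delta$ and $\varepsilon$. None of these choices depends on $W$. ∎

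### C.4 Proof of Theorem 3

**Approximation.** The function $W\mapsto t(P,W^{\circ9})$ is the density of a subdivision of $P$, so it belongs to $\mathcal C$.

Suppose these functions agree on $U$ and $W$ for all connected $P$. By multiplicativity they agree for all $P$. Fact 3 then gives measure-preserving maps $\varphi,\varphi'$ with $(U^\varphi)^{\circ9}=(W^{\varphi'})^{\circ9}$ almost everywhere, since pullback commutes with kernel powers. Self-adjoint operators with equal ninth powers are equal. Hence $U^\varphi=W^{\varphi'}$ almost everywhere, and $U,W$ have cut distance zero.

By compactness and the Stone–Weierstrass theorem, $F$ is uniformly within $\eta/2$ of a polynomial in finitely many of these functions. Estimate each accurately enough using Proposition 3, supply $\hat Y$ using Proposition 2, and evaluate the polynomial in one more layer. This proves (1).

**Depth.** Apart from the evaluation of the purifier at the matrix $B=I-(I-X^2/9)^s$, the construction has fixed depth and width.

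For part 1, let $t=\lceil2\ell\rceil$ and
$$f(x)=\sum_{i=t}^{2t-1}\binom{2t-1}{i}x^i(1-x)^{2t-1-i}.$$
This is the probability of a majority of successes in $2t-1$ trials, and $f^+(x)\le4^tx^t(1+x)^{t-1}$. So it is a purifier of order $t$. By Lemma 1, all powers of $B$ up to $2t-1$ can be computed in $\lceil\log_{k-1}(2t)\rceil\le L_n^*+4$ layers.

For part 2, let $f$ be the $j_n$-fold iterate of $f_1(x)=3x^2-2x^3$. The map $f_1$ preserves $[0,1]$ and has the required symmetry. Also, $8f_1^+(x)\le(8x)^2$ on $[0,\frac18]$. By induction, $f$ is a purifier of order $2^{j_n}\ge2\ell$. Each application of $f_1$ takes two layers of a 3-IGN. ∎

### C.5 Proof of the Positive Parts of Theorem 2

For (b), let $\Psi_n^{(i)}$ be the networks of Theorem 3, part 1, with accuracy $2^{-i}$ and constants $\varepsilon_i,c_i$. Choose $J_n\to\infty$ so slowly that, for large $n$,
$$L_n^*+\max_{i\le J_n}c_i+1\le L_n.$$
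Run the first $J_n$ networks in parallel, obtaining $y_1,\dots,y_{J_n}$. In one more layer, output $y_{j^*}$, where $j^*$ is the largest $j\le J_n$ such that $|y_i-y_{i+1}|\le2^{1-i}$ for all $i<j$.

Fix $W$ and $j$, and put $\varepsilon=\min_{i\le j}\varepsilon_i$. Whp, every $\varepsilon$-perturbation has $|y_i-F(W)|\le2^{-i}$ for all $i\le j$. Then $j^*\ge j$, and
$$|y_{j^*}-F(W)|\le2^{-j}+\sum_{i\ge j}2^{1-i}=5\cdot2^{-j}.$$
This is stable convergence.

For the converse in (a), let $F\in\mathcal C_{\rm tree}$. By compactness, $F$ is a continuous function of the vector of tree densities. It is thus a uniform limit of polynomials in them. For a tree $T$ with $m$ edges, a 2-IGN whose depth depends only on $T$ computes $|\mathcal H|/(nd^m)$ by recursion from the leaves. By Lemma 2, whp this is within $O_T(\varepsilon)+o(1)$ of $t(T,W)$ for all $\varepsilon$-perturbations. Each fixed accuracy is therefore reached at constant depth. The same selection rule gives stable convergence whenever $L_n\to\infty$. ∎

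## D Third-party Results

**Fact 1 (Grebík & Rocha, 2022).** Tree-equivalent graphons $U,W$ have isomorphic quotients by their minimal invariant $\sigma$-algebras. In particular, there are a standard probability space $\Omega$, a symmetric measurable $Q:\Omega^2\to[0,1]$, and measure-preserving maps $\varphi_U,\varphi_W:[0,1]\to\Omega$ with the following property. For every bounded measurable $f$ and almost every $u$,
$$\int_0^1U(u,v)f(\varphi_U(v))\,dv=\int_\Omega Q(\varphi_U(u),\omega)f(\omega)\,d\omega,$$
and likewise for $W$ with $\varphi_W$.

**Fact 2 (Le et al., 2017).** Let $A$ be the adjacency matrix of a graph with independent edges of probabilities at most $d/n$, where $d\ge1$. With probability at least $1-1/n$, the following holds. Choose any set of at most $10n/d$ nodes and reduce the weights of their edges arbitrarily. If the resulting matrix $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$ for an absolute constant $C$.

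**Fact 3 (Lovász, 2012; Borgs et al., 2010).** Graphons modulo cut distance zero form a compact metric space, on which each $t(P,\cdot)$ with $P$ simple is continuous. Write $U^\varphi(x,y)=U(\varphi(x),\varphi(y))$. The following are equivalent:

- $U$ and $W$ have cut distance zero.
- $t(P,U)=t(P,W)$ for all simple graphs $P$.
- $U^\varphi=W^{\varphi'}$ almost everywhere for some measure-preserving maps $\varphi,\varphi':[0,1]\to[0,1]$.
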